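# Frozen rotations and the onset of level repulsion: a resistance criterion for Wigner–Dyson statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\times N$ sums $H=\sum_{i=1}^M U_iD_iU_i^*$ in which $M\ge2$ is fixed and the unitary matrices $U_i$ are *deterministic*. The entries of the diagonal matrices $D_i$ are independent, with any fixed common law whose support has at least three points. The squared overlaps between the columns of the $U_i$ define an electrical network. We assume that its effective resistances exceed the contact value $2$ by at most a fixed large negative power of $\log N$. The symmetry class is then decided by one number $\mathsf g$, equal to $MN$ times the lowest eigenvalue of a magnetic Laplacian on the network. At every bulk energy of the free convolution, the local eigenvalue statistics are those of the GOE if $\mathsf g\to0$ and those of the GUE if $\mathsf g\to\infty$. No uniform spectral gap, lattice structure, density or moment is required. The theorem covers Fourier and Hadamard matrices and typical Haar rotations. It also covers explicit band rotations, of width $\sqrt N$ times a power of $\log N$ in dimension one and of polylogarithmic width in higher dimensions.

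## I. Foreword

Roll a die $2N$ times, write the outcomes on the diagonals of two matrices $D_1,D_2$, and diagonalize $D_1+WD_2W^*$. Do this for three unitary matrices $W$. The first is drawn from Haar measure. The second is the discrete Fourier transform. The third is an explicit matrix on a three-dimensional torus, which couples only neighbouring cells and has a power of $\log N$ nonzero entries in each row.

The first experiment uses about $N^2$ random parameters, and the other two use only the die. Can one tell the three apart from the eigenvalues near a bulk energy? We shall prove that for $N\to\infty$ one cannot.

## II. Introduction

Burda, Livan and Vivo [1] considered the sums
$$H=\sum_{i=1}^MU_iD_iU_i^* ,\tag{1}$$
where the $D_i$ are diagonal with independent entries of law $p$, and the $U_i$ are Haar distributed. No summand has level repulsion, yet they found GOE or GUE statistics numerically as soon as $M=2$. They conjectured that this persists for $N\to\infty$, and asked which conditions on $p$ are needed.

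Their model has two sources of randomness, the eigenvalues and the rotations. We show that the first suffices, provided the rotations pass a classical test. From now on the $U_i$ are deterministic.

### A. Two classical matrices

Let $L=MN$ and let $v_1,\dots,v_L$ be the columns of all the $U_i$. Then $H=\sum_ad_av_av_a^*$, with independent $d_a$ of law $p$. Define two $L\times L$ matrices with zero diagonal by
$$\mathsf P_{ab}=\frac{|v_a^*v_b|^2}{M-1},\qquad \mathsf C_{ab}=\frac{(v_a^*v_b)^2}{M-1}\qquad(a\ne b).$$
The matrix $\mathsf P$ is symmetric and stochastic, and we assume it irreducible. With $\Pi$ the projection onto constants, put
$$\mathsf R=(1-\mathsf P+\Pi)^{-1}-1,\qquad \mathsf r=\max_a\mathsf R_{aa},\qquad \mathsf g=L\,\big(1-\lambda_{\max}(\mathsf C)\big).$$
In the network with conductances $\mathsf P_{ab}$, the effective resistance between $a\neq b$ is $2+\mathsf R_{aa}+\mathsf R_{bb}-2\mathsf R_{ab}$. Up to a factor $4$ and an error $O(1/N)$, $\mathsf r$ is its largest excess over $2$. The number $\mathsf g\ge0$ measures the breaking of time reversal. It vanishes for real rotations.

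Let $m(z)=\int(x-z)^{-1}p^{\boxplus M}(dx)$. We call $E$ a *bulk energy* if $m=m(E+i0)$ exists, is finite and has $\operatorname{Im}m>0$. Then $\rho(E)=\operatorname{Im}m/\pi$ is the density of the free convolution. Subordination [16] gives
$$\int\frac{p(dx)}{x-\omega}=m,\qquad \omega=\frac1M\Big(E-\frac{M-1}m\Big)\in\mathbb C_+ .\tag{2}$$
We write $\mathrm{Sine}_\beta$ for the bulk limit of the GOE ($\beta=1$) or GUE ($\beta=2$), with intensity $1/\pi$.

**Theorem 1.** *Fix $M\ge2$, a law $p$ whose support has at least three points, and a bulk energy $E$. Let $N\to\infty$ along a sequence of rotations with*
$$\mathsf r\le(\log N)^{-104}.\tag{3}$$
*Assume that either $\mathsf g\to0$, in which case put $\beta=1$, or $\mathsf g\to\infty$, in which case put $\beta=2$.*

*(a) The eigenvalue process $\sum_i\delta_{N\pi\rho(E)(\lambda_i-E)}$ converges in law, for the vague topology, to $\mathrm{Sine}_\beta$.*

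*(b) Fix $i$, and let $u$ be a unit eigenvector for the $i$-th closest eigenvalue to $E$. The empirical law of the pairs $(d_a,N|v_a^*u|^2)$ converges weakly in probability to the law of $(d,\,w(d)\chi^2_\beta/\beta)$. Here $d\sim p$ is independent of the chi-square variable, and*
$$w(d)=\frac{\operatorname{Im}\omega}{\operatorname{Im}m\;|d-\omega|^2}.$$

### B. Examples

Write $\circ$ for the entrywise product. If $M=2$ and $W=U_1^*U_2$, then $\mathsf g=2N(1-\|W\circ W\|)$. For every $M$, $\mathsf r$ is at most $\max\mathsf P_{ab}$ divided by the spectral gap of $\mathsf P$.

*Haar rotations.* Let $W$ be Haar distributed and $B=W\circ\bar W$. The Gaussian representation of two rows of $W$ shows that, with probability tending to one, the entries of $B$ are $O(\log N/N)$ and the off-diagonal entries of $BB^T$ are $(1+o(1))/N$. In the unitary case, those of $(W\circ W)(W\circ W)^*$ are $o(1/N)$. So for every $p$ as above, the bulk universality conjectured in [1] holds even conditionally on typical rotations.

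*Band rotations.* Let $T$ be the cyclic shift on $\mathbb C^\ell$, $\ell\geq2$. Let $F_b$ be a normalized Fourier or real Hadamard matrix of size $b$. In dimension $\mathfrak d$, put
$$W_0=\frac12\begin{pmatrix}1+T&1-T\\1-T&1+T\end{pmatrix},\qquad W=W_0^{\otimes\mathfrak d}\otimes F_b,\qquad N=(2\ell)^{\mathfrak d}b .$$
The chain $\mathsf P^2$ is a lazy walk on $\mathbb Z_\ell^{\mathfrak d}$, uniform inside each cell. Its gap is of order $\ell^{-2}$, and its Green function gives the values of $\mathsf r$ in the table. A flux $\varphi\in[0,\pi/2]$ is inserted by replacing $T$ with $e^{i\varphi/\ell}T$ in one factor.

| Rotations | $\mathsf r$ | Condition (3) holds | Statistics |
|---|---|---|---|
| Typical Haar, any $M$ | $O(\log N/N)$ | always | GOE (orthogonal), GUE (unitary) |
| $W=F_N$ | $\le0$ | always | GOE (Hadamard), GUE (Fourier) |
| Band, $\mathfrak d=1$ | $O(\ell/b)$ | if $b\ge\ell(\log N)^{105}$ | GOE (Hadamard), GUE (Fourier) |
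| Band, $\mathfrak d\ge2$ | $O(\log\ell/b)$ | if $b\ge(\log N)^{106}$ | GOE (Hadamard), GUE (Fourier) |
| Hadamard band with flux | as above | as above | GOE if $\varphi\ll\ell/\sqrt N$, GUE if $\varphi\gg\ell/\sqrt N$ |

*Bounded resistance is not enough.* Take $U_2=F_{N/2}\oplus F_{N/2}$ with Fourier blocks. Let $U_1$ be the rotation by $\pi/4$ in a plane spanned by one coordinate from each half. Then $\mathsf r=O(1)$ and $\mathsf g\to\infty$. If $p$ has an atom, the two rotated entries of $D_1$ both equal it with positive probability. On this event $H$ splits into two independent, identically distributed blocks. By Theorem 1 each block has a rescaled eigenvalue in a large fixed interval with probability at least $1/2$. A rescaled gap below $\epsilon$ therefore occurs there with probability at least of order $\epsilon$, whereas $\mathrm{Sine}_\beta$ gives $O(\epsilon^2)$. Thus (3) is optimal up to the power of the logarithm.

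### C. Earlier work

For Haar rotations, the local law is due to Bao, Erdős and Schnelli [3]. Che and Landon [2] proved bulk universality for bounded deterministic spectra, one of which is close to the quantiles of a continuous density. Their argument rests on Haar invariance. For deterministic rotations with small entries, global spectral laws were studied in [4, 5].

That a large conductance should produce Wigner–Dyson statistics is the prediction of Thouless and of Altshuler and Shklovskii [6]. Tanner's conjecture for quantum graphs [7] is a version of it in terms of the spectral gap. The prediction has been established for random band matrices with independent entries [9], and recently for finite-volume Anderson models at weak disorder [10]. Theorem 1 establishes it for the sums (1) on an arbitrary network. It also locates the orthogonal–unitary transition, known for Gaussian and Wigner matrices [8], with no logarithmic loss.

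The proof borrows several ideas. The effective medium is Soven's coherent potential [11]. Treating random Gaussian elimination as a matrix martingale comes from fast Laplacian solvers [12]. The tensor argument in Section VI is related to the theory of typical projections [13]. In Section VII we adapt the rotation argument of He, Huang and Wang [14] for regular graphs, and conclude with the theorem of Bourgade and Huang [15].

The paper is organized as follows. In Section III we replace every $d_a$ by an absorbing constant and then restore the true values one at a time. Section IV shows that the resulting scattering matrix follows the rules of network reduction, and Section V treats time reversal. Section VI proves that eigenvectors are Gaussian, and Section VII deduces the theorem. One estimate is deferred to the Appendix.

## III. Revealing the diagonal entries one at a time

Throughout, $N$ is large and $o(1)$ refers to $N\to\infty$. Implicit constants may depend on $p,M,E$ and on fixed exponents. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-h})$ for every $h$. Matrices are identified with forms, so that $B(f,f')=f^*Bf'$ and $B(f)=B(f,f)$.

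### A. The recursion

Put
$$q=\sqrt{M-1},\quad\sigma=\omega+\frac1m,\quad\gamma=-\operatorname{Im}\sigma,\quad\phi(d)=m(d-\omega),\quad t(d)=q\Big(1-\frac1{\phi(d)}\Big).$$
By (2), $M\sigma-E=1/m$, $\gamma=\operatorname{Im}m/(M|m|^2)$ and $\operatorname{Im}\omega=q^2\gamma$. The variable $t$ is bounded, with $\mathbb Et=0$ and $\mathbb E|t|^2=1$. It takes at least three values on a circle, and these are not collinear. Hence
$$Z=\mathbb Et^2\quad\text{satisfies}\quad|Z|<1 .$$

Let $a_1,\dots,a_L$ be an independent uniform ordering of the labels. Put $\mathcal A_n=\{a_1,\dots,a_n\}$, and let $V_n$ have columns $v_a$, $a\in\mathcal A_n$. Let $\mathcal F_n$ be generated by $(a_j,d_{a_j})_{j>n}$. At *level* $n$ define
$$H_n=\sum_{a\notin\mathcal A_n}d_av_av_a^*+\sigma V_nV_n^*,\qquad G_n(\zeta)=(H_n-E-\zeta/N)^{-1},\qquad V_n^*G_nV_n=m(1+qK^{(n)}).$$
Set $G_n=0$ if the inverse does not exist. Unless stated otherwise, $\zeta$ is a fixed real number. It affects how large $N$ must be, but not the constants.

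We have $H_0=H$, while $G_L$ is the scalar $m+O(|\zeta|/N)$. Since $\operatorname{Im}H_n=-\gamma V_nV_n^*$, the matrix $1+2i\gamma V_n^*G_nV_n$ is unitary for real $\zeta$ and a contraction for $\zeta\in\mathbb C_+$. Thus $K=K^{(n)}$ has bounded norm, and
$$S=K+\varkappa,\quad\varkappa=\frac{1+2i\gamma m}{2i\gamma mq},\qquad\text{satisfies}\qquad SS^*=S^*S=\vartheta:=1+|\varkappa|^2 .\tag{4}$$

A prime will denote level $n-1$. Given $\mathcal F_n$, the label $y=a_n$ is uniform in $\mathcal A_n$, and $d=d_y$ is independent of it. We write $\mathbb E_d$ for the average over $d$ alone. The rank-one formula gives
$$G'=G-\frac{\hat t}{qm}Gv_yv_y^*G,\qquad K'_{ab}=K_{ab}-\hat tK_{ay}K_{yb},\qquad\hat t=\frac t{1+tK_{yy}} .\tag{5}$$
If $|K_{yy}|\le\Lambda$ is small, invertibility is preserved and
$$\mathbb E_d\hat t=-ZK_{yy}+O(\Lambda^2),\qquad\mathbb E_d|\hat t|^2=1+O(\Lambda),\qquad\mathbb E_d\hat t^2=Z+O(\Lambda).\tag{6}$$
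The rows of $K$, and all rows $z=v^*G_nV_n$ with $v$ fixed, obey the linear recursion
$$z'_b=z_b-\hat tz_yK_{yb}\qquad(b\ne y).\tag{7}$$
Columns obey the transposed recursion, and everything we prove for rows holds for them too. For several steps at once, with $X=\mathcal A_{n+l}\setminus\mathcal A_n$, the resolvent identity reads
$$\phi_XV_X^*G_n=\big(1+K^{(n+l)}_{XX}t_X\big)^{-1}V_X^*G_{n+l},\tag{8}$$
where $\phi_X$ and $t_X$ are diagonal matrices.

### B. The classical network

Let $\mathcal L=1-\mathsf P$ and $\mathcal L^c=1-\mathsf C$, and let $\mathcal L_n,\mathcal L_n^c$ be their Schur complements onto $\mathcal A_n$. Let $\Pi_n$ project onto the constants on $\mathcal A_n$. Put $r_*=2(\log N)^{-52}$.

Let $f_0$ be a ground state of $\mathcal L^c$ with $\|f_0\|_2^2=L$, so that $\mathcal L^c(f_0)=\mathsf g$. Put $\mathcal V=\mathbb C^L$ if $\mathsf g\ge1/r_*$, and $\mathcal V=f_0^\perp$ otherwise.

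**Lemma 2.** *Let $\pi_a\ge0$ be weights with sum $|\pi|$, and put $\pi_*=\max\pi_a+r_*|\pi|$.*

*(i) We have $\mathsf P_{ab},|\mathsf R_{ab}|\le r_*$, and for all $f$*
$$\sum_a\pi_a|(f-\Pi f)_a|^2\le\pi_*\mathcal L(f),\qquad\Big(\sum_a\pi_a|f_a|^2\Big)^{1/2}\le\sqrt{\pi_*\mathcal L^c(f)}+\sqrt{|\pi|/L}\,\|f\|_2 .\tag{9}$$

*(ii) We have $\|f\|_2^2-\mathcal L_n(f)\le(4r_*+1/n)\|f\|_1^2$ for $f$ on $\mathcal A_n$. For fixed $n$, $\mathcal L_n\to1-\Pi_n$.*

*(iii) On $\mathcal V$, $\|f\|_2^2/L\lesssim r_*\mathcal L^c(f)$. If $\mathsf g<1/r_*$, then $\|f_0\|_\infty\lesssim1$.*

*(iv) If $\mathsf g\to\infty$, then $\mathcal L_n^c\to1$ for fixed $n$. If $\mathsf g\to0$, then $|f_0|\to1$ uniformly.*

*Proof.* (i) With $B=\mathsf P-\Pi$, we have $\mathsf R=B+B^2(1-B)^{-1}$. The second term dominates $B^2/2$, and its diagonal entries are at most $\mathsf r+1/L$. So $\sum_b\mathsf P_{ab}^2\le2\mathsf r+3/L$, and the entry bounds follow from (3).

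The pseudoinverse satisfies $\mathcal L^+\le1+\mathsf R$. Hence $\|\pi^{1/2}\mathcal L^+\pi^{1/2}\|\le\pi_*$, which is the first inequality in (9). For the second, apply the first to $|f|$ and use $\mathcal L(|f|)\le\mathcal L^c(f)$.

(ii) With $J=1-\Pi_n$, we have $\mathcal L_n^+=J(1+\mathsf R|_{\mathcal A_n})J$, which gives the limit. The inequality $x\ge2-1/x$ gives $1-\mathcal L_n\le\Pi_n+J\mathsf RJ$. The entries of the last matrix are at most $4r_*+1/n$ in modulus.

(iii) Let $f_1\perp f_0$ be the next eigenvector, with eigenvalue $\lambda'$ and the same normalization. For $(c_0,c_1)$ uniform on the unit sphere of $\mathbb C^2$, we have $\mathbb E|c_0|=2/3$. So for some $f=c_0f_0+c_1f_1$, the function $|f|$ has mean at most $2\sqrt2/3$ and variance at least $1/9$. Since $\|\mathcal L^+\|\le2Lr_*$, this forces $2r_*L\lambda'\ge1/9$, which proves the first claim.

For the second claim use $(1-\mathsf g/L)|f_0|\le\mathsf P|f_0|$, together with (9) for a row $\pi$ of $\mathsf P$.

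(iv) We have $\mathcal L^c_n\le\mathcal L^c|_{\mathcal A_n}\le1+nr_*$. The matching lower bound is (9) with $\pi=1_{\mathcal A_n}$, because $\|f\|_2^2/L\le\mathcal L^c(f)/\mathsf g$. For the last claim, apply the first inequality in (9) to $|f_0|$ and a point mass. ∎

When $\beta=1$, we multiply the $v_a$ by phases so that $f_0>0$. This changes neither $H$, $\mathsf r$ nor $\mathsf g$.

### C. Summing the increments

**Lemma 3.** *Let $b_j=(\log N)^{-u}+j^{-v}$ with $u,v>0$. Let $Y_j$ be $\mathcal F_{j-1}$-measurable operators, supported on nested $\mathcal F_j$-measurable subspaces of dimension $O(j^2)$ that shrink as $j$ decreases. Suppose that, given $\mathcal F_j$,*
$$\|Y_j\|\lesssim b_j,\qquad\|\mathbb EY_j\|\lesssim b_j/j,\qquad\|\mathbb EY_jY_j^*\|+\|\mathbb EY_j^*Y_j\|\lesssim b_j^2/j .$$
*Then, outside an event of probability $O(n^{-\infty})$, for all $k\ge n$,*
$$\Big\|\sum_{j>k}Y_j\Big\|\lesssim(\log N)^{3-u}+k^{-v}\log^2k .$$

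*Proof.* Apply the matrix Freedman inequality [17] on each block $2^i<j\le2^{i+1}$. The partial sums in the block are $O(i^2b_{2^i})$, outside probability $O(4^ie^{-ci^2})$. Now sum over the blocks. ∎

Families of scalars indexed by $\mathcal A_j^2$ are included, as diagonal operators.

## IV. The scattering matrix as an electrical network

### A. Four forms

Define
$$P=K\circ\bar K,\qquad C=K\circ K^*,\qquad Q_1=K\circ K^T,\qquad Q_2=K\circ K .$$
We follow four forms $\mathcal E$, each measured against its own reference norm $\mathcal N$.

| Form $\mathcal E$ | Reference space | Squared norm $\mathcal N$ |
|---|---|---|
| $\mathcal E^d=\vartheta-S\circ\bar S$ | $\mathbb C^L$ modulo constants | $\mathcal L$ |
| $\mathcal E^c=\vartheta-S\circ S^*$ | $\mathcal V$ | $\mathcal L^c$ |
| $1-ZQ_1$ and $1-ZQ_2$ | $\mathbb C^L$ | Euclidean |

By (4), $\mathcal E^d$ has zero row and column sums. At level $L$, the forms $\mathcal E^d,\mathcal E^c$ equal $\mathcal L,\mathcal L^c$ up to a factor $1+O(|\zeta|/N)$.

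For each form, let $\Xi_n$ be the difference between one step of (5) and one step of Gaussian elimination:
$$(\Xi_n)_{ab}=\mathcal E'_{ab}-\mathcal E_{ab}+\mathcal E_{ay}\mathcal E_{yb}/\mathcal E_{yy}\qquad(a,b\in\mathcal A_{n-1}).$$
Extend it by zero and put $\mathcal X_n=\sum_{j>n}\Xi_j$. By induction,
$$\mathcal E_n\text{ is the Schur complement of }\mathcal E_L+\mathcal X_n\text{ onto }\mathcal A_n.\tag{10}$$

Schur complements preserve relative errors. Suppose a form is within $\epsilon\le1/2$ of a positive form $\mathcal N$, in the operator norm defined by $\mathcal N$. Then their Schur complements are within $2\epsilon$, in the norm defined by the complement of $\mathcal N$. To see this, split the space $\mathcal N$-orthogonally into harmonic extensions and functions vanishing on $\mathcal A_n$. The complement of $1+\Delta$ is then $1+\Delta_{11}-\Delta_{12}(1+\Delta_{22})^{-1}\Delta_{21}$.

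Fix $0<\delta\le1/100$ and a large constant $n_0=n_0(\delta)$. Put
$$\Lambda_n=(\log N)^{-20}+n^{-1/2+2\delta},\qquad\Theta_n=(\log N)^{-24}+n^{-1/2+\delta}.$$
For $n\ge n_0$, let $\Omega_n\in\mathcal F_n$ be the event that the following hold at every level $j\ge n$:

* **(G1)** all entries of $K$ have modulus at most $\Lambda_j$;
* **(G2)** every row and column $z$ of $K$ has $\|z\|_4^4\le\Theta_j^2$;
* **(G3)** each of the four $\mathcal X_j$ has norm at most $\Lambda_j^{3/4}$ on its reference space.

**Proposition 4.** *Uniformly in large $N$, $\mathbb P(\Omega_n^c)=O(n^{-\infty})$.*

In the next two subsections we estimate one step on $\Omega_n$, writing $\Lambda=\Lambda_n$. By (4), the rows and columns of $K$ then have squared norm $1+O(\Lambda)$, and $\mathcal E_{yy}=1+O(\Lambda)$ for all four forms. By (10) and (G3),
$$|(\mathcal E^d_n-\mathcal L_n)(f,f')|\lesssim\Lambda^{3/4}\sqrt{\mathcal L_n(f)\mathcal L_n(f')}.\tag{11}$$
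Also $\mathcal L_n\le2$ and $\|P-1+\mathcal E^d\|\lesssim\Lambda$. Lemma 2(ii) therefore gives, for real $f$,
$$P(f)\lesssim\Lambda^{3/4}\|f\|_2^2+(r_*+1/n)\|f\|_1^2 .\tag{12}$$

### B. One step for the forms

For each form we find seminorms $\Gamma_y$, independent of $d$, such that
$$|\Xi(f,f')|\lesssim\Gamma_y(f)\Gamma_y(f'),\qquad|\mathbb E_d\Xi(f,f')|\lesssim\Lambda\,\Gamma_y(f)\Gamma_y(f'),\tag{13}$$
and, on the reference space,
$$\sum_y\Gamma_y(f)^2\lesssim\mathcal N(f),\qquad\Gamma_y(f)^2\lesssim\Lambda^2\mathcal N(f).\tag{14}$$
These give $\|\Xi\|\lesssim\Lambda^2$, $\|\mathbb E\Xi\|\lesssim\Lambda/n$ and $\|\Xi f\|+\|\Xi^*f\|\lesssim\Lambda\Gamma_y(f)$. So the hypotheses of Lemma 3 hold with $b_n=\Lambda_n$.

Let $[f]_y^2=\sum_{a\ne y}(|K_{ay}|^2+|K_{ya}|^2)|f_a|^2$.

*The forms $1-ZQ_i$.* For $Q=Q_1$,
$$\Xi_{ab}=Z\hat t\,(K_{ay}K_{ba}K_{yb}+K_{ya}K_{ab}K_{by})+(Z^2/\mathcal E_{yy}-Z\hat t^2)\,Q_{ay}Q_{yb}.$$
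For $Q_2$ the first bracket is $2K_{ay}K_{ab}K_{yb}$. By (6) and $\|K\|\lesssim1$, the choice $\Gamma_y(f)=[f]_y$ works.

*The form $\mathcal E^d$.* Here
$$\Xi_{ab}=2\operatorname{Re}(\hat tK_{ay}\bar S_{ab}K_{yb})+(1/\mathcal E_{yy}-|\hat t|^2)\,P_{ay}P_{yb}.$$
Thus (13) holds for $[f]_y$. For every $d$, the matrix $\Xi$ has zero row and column sums. So (13) also holds for the smaller seminorm $\Gamma_y(f)=\min_c[f-c]_y$.

The choice $c=f_y$ gives $\sum_y\Gamma_y(f)^2\le4\operatorname{Re}\mathcal E^d_n(f)$, which is $O(\mathcal L(f))$ by (11). The choice $c=\Pi f$, with (9), gives the second bound in (14).

*The form $\mathcal E^c$.* It is Hermitian. By (4), $\mathcal E^c(f)=\frac12\|A\|_{HS}^2$ for the antisymmetric matrix $A_{ab}=S_{ab}f_b-f_aS_{ba}$.

Put $\alpha=Ae_y$ and $k_a=K_{ay}1_{a\ne y}$. Then $\|k\|^2=\mathcal E^c_{yy}$ and $k^*\alpha=(\mathcal E^cf)_y$. By (5), $A'$ is the restriction of $A-\hat t(\alpha k^T-k\alpha^T)$ to $\mathcal A_{n-1}$. Let $\alpha^\perp$ be the part of $\alpha$ orthogonal to $k$, and let $\tilde\alpha$ be $A\bar k$ with its $y$-th entry set to zero. Antisymmetry gives $\tilde\alpha\perp k$, and expanding the square yields
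$$\Xi(f)=(|\hat t|^2\|k\|^2-1)\|\alpha^\perp\|^2-2\operatorname{Re}(\hat t\,\tilde\alpha^*\alpha^\perp).$$
So (13) holds on all of $\mathbb C^L$, with $\Gamma_y(f)^2=\|\alpha^\perp\|^2+\|\tilde\alpha\|^2$. The vectors $k$ are the columns of a bounded matrix, hence
$$\sum_y\Gamma_y(f)^2\lesssim\mathcal E_n^c(f).\tag{15}$$
Telescoping the definition of $\Xi_j$ gives
$$(\mathcal E^c_L+\mathcal X_n)(f)=\mathcal E_n^c(f)+\sum_{j>n}\frac{|(\mathcal E_j^cf)_{a_j}|^2}{(\mathcal E^c_j)_{a_ja_j}} .\tag{16}$$
With (G3), these prove the first bound in (14).

For the second bound, note that $\Gamma_y(f)$ does not depend on $f_y$, so we may take $f_y=0$. For $a\ne y$, we then have $\alpha_a=-f_aK_{ya}$ and, by (4),
$$\tilde\alpha_a=\sum_bS_{ab}f_b\bar k_b+f_aK_{ya}\bar S_{yy}.$$
Hence $\Gamma_y(f)\lesssim[f]_y$. Now apply (9) and Lemma 2(iii).

### C. One step for a row

Let $z$ follow (7), with $\|z\|_2\le2$ and $\|z\|_\infty=\kappa$. Let $K^\circ$ be $K$ without its diagonal, and put $\hat z=K^\circ(|z|^2\bar z)$. Expanding fourth powers gives, for a constant $c$,
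$$\|z'\|_4^4\le\|z\|_4^4-|z_y|^4+\Delta_y,$$
$$\Delta_y=-4\operatorname{Re}(\hat tz_y\hat z_y)+c|z_y|^2(P|z|^2)_y+c\Lambda^2|z_y|^4 .$$
We have $\|\hat z\|_2\lesssim\kappa^2$, $\|\hat z\|_\infty\lesssim\Lambda$ and $(P|z|^2)_y\lesssim\min(\Lambda^2,\kappa^2)$. Using (6), and (12) with $f=|z|^2$, we get
$$\sum_y|\mathbb E_d\Delta_y|\lesssim r_*+\frac1n+\Lambda^{3/4}\kappa^2,\qquad\sum_y\sup_d\Delta_y^2\lesssim\min(\Lambda^2,\kappa^6).\tag{17}$$

*Proof of Proposition 4.* Apply Lemma 3 to the increments multiplied by $1_{\Omega_j}$.

For the forms we may take $b_j=\Lambda_j$. The sum down to level $k$ is $O((\log N)^{-17}+k^{-1/2+2\delta}\log^2k)$.

For the rows and columns of $K$ we have $\kappa\le\Lambda_j$, so (17) allows $b_j=(\log N)^{-52}+1/j$. Their initial $\|z\|_4^4$ is $O(r_*)$. At level $k$ it is therefore $O((\log N)^{-49}+k^{-1}\log^2k)$.

For the entries, the Appendix constructs a matrix $\tilde K$ whose largest entry is comparable to that of $K$, and whose increments allow $b_j=\Theta_j$. Its initial entries are $O(\sqrt{r_*})$. At level $k$ they are therefore $O((\log N)^{-21}+k^{-1/2+\delta}\log^2k)$.

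For $N$ and $n_0$ large, these three bounds imply (G3), (G2) and (G1). Downward induction from level $L$ finishes the proof. ∎

### D. Propagation of an arbitrary row

**Lemma 5.** *Let $l\ge8$ be even. Assume that either $l=8$, or $n$ is fixed and $N$ is large enough in terms of $n$. Start (7) at level $n$ from an $\mathcal F_n$-measurable unit row. Then, for $n_0\le j\le n$, uniformly in $j$ and $n$,*
$$A_j:=\mathbb E\big[\|z^{(j)}\|_2^l1_{\Omega_j}\mid\mathcal F_n\big]\lesssim1,\qquad B_j:=\mathbb E\big[\|z^{(j)}\|_4^l1_{\Omega_j}\mid\mathcal F_n\big]\lesssim\frac jn+\Lambda_j^{3/4}.$$

*Proof.* For a unit row at level $j$,
$$\|z'\|_2^2-1=(|\hat t|^2\mathcal E^d_{yy}-1)|z_y|^2-2\operatorname{Re}\big(\hat tz_y(K^\circ\bar z)_y\big).$$
This is bounded, with mean $O(\Lambda_j/j)$ and second moment $O(\|z\|_4^2/j)$. The deletion of $z_y$ reduces the mean of $\|z\|_4^l$ by a factor at most $1-1/j$. Taylor's formula, (17), homogeneity and Hölder's inequality give
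$$A_{j-1}\le A_j+\frac cj\big(\Lambda_jA_j+A_j^{1-2/l}B_j^{2/l}\big),\qquad B_{j-1}\le\Big(1-\frac1j\Big)B_j+\frac cj\Lambda_j^{3/4}A_j .$$
Let $\bar A_j=\max_{i\ge j}A_i$. The second inequality gives $B_j\le(j/n+c\Lambda_j^{3/4})\bar A_j$. The first then gives
$$\bar A_{j-1}\le\bar A_j\Big(1+\frac{c'}j\big[(j/n)^{2/l}+\Lambda_j^{3/(2l)}\big]\Big).$$
The product of these factors is bounded under either assumption. ∎

## V. Time reversal and the symmetry class

Proposition 4 does not control the direction $f_0$ when $\mathsf g<1/r_*$. The noise in that direction accumulates over $\log N$ scales, while $\mathsf g$ may diverge arbitrarily slowly. We show that the total variance is nevertheless only $O(\mathsf g)$.

**Lemma 6.** *At a fixed level $n\geq n_0$,*
$$\limsup_{N\to\infty}\mathbb E\Big[\|P-\Pi_n\|+\|ZQ_1\|+\|ZQ_2\|+\|C-1_{\beta=1}\Pi_n\|\Big]\lesssim n^{-1/3}.$$
*If $\beta=1$, then also $(K-K^T)1_{\Omega_n}\to0$ in probability.*

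*Proof.* The four norms are bounded, so we may work on $\Omega_n$. The claim for $P$ follows from (11) and Lemma 2(ii).

For $\mathcal E=1-ZQ_i$, the bound $|Z|<1$ makes $\mathcal E_L^{-1}$ bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$. Hence the entries of $\mathcal E_L^{-1}-1=ZQ_i\mathcal E_L^{-1}$ are $O(r_*)$. By (10), $\mathcal E_n^{-1}$ is a block of $(\mathcal E_L+\mathcal X_n)^{-1}$. It therefore equals $1+O(\Lambda_n^{3/4}+nr_*)$, which proves the claim for $ZQ_i$.

It remains to treat $\mathcal E^c$. If $\mathsf g\ge1/r_*$, use (G3), (10) and Lemma 2(iv). Assume now that $\mathsf g<1/r_*$.

Multiply each increment $\Xi_j$ by $1_{\Omega_j}$, and put $J_j=(\mathcal E^c_L+\mathcal X_j)(f_0)$. By (13), (15) and (16), $J_j$ is nonnegative and has drift $O(\Lambda_jJ_j/j)$. Since $\sum_j\Lambda_j/j\lesssim1$,
$$\mathbb EJ_j\lesssim\mathsf g\quad\text{for all }j\ge n_0.\tag{18}$$
If $\mathsf g\to0$, it follows that $\mathcal E_n^c(f_0)1_{\Omega_n}\to0$ in probability. As $f_0\to1$ uniformly, $K-K^T$ and $C-P$ tend to zero on $\Omega_n$. This settles the case $\beta=1$.

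Let $\mathsf g\to\infty$. We estimate the two blocks of $\mathcal X_n$ not covered by (G3). The functional $\Xi_j(f_0,\cdot)$ on $\mathcal V$ has conditional mean $O(\Lambda_j\sqrt{J_j}/j)$ and conditional second moment $O(\Lambda_j^2J_j/j)$, by (13)–(16). Hence
$$\mathbb E\|\mathcal X_n(f_0,\cdot)\|\lesssim\Lambda_n^{3/4}\sqrt{\mathsf g}.$$

The total drift of $\mathcal X_n(f_0)$ is $O(\Lambda_n^{3/4}\mathsf g)$ in $L^1$. To bound the variance, put $\varphi=|f_0|^2$. For the matrix $A$ attached to $f_0$, (4) gives the identities
$$\|Ae_y\|^2=2\operatorname{Re}\big(\bar f_0\,\mathcal E^cf_0\big)_y-(\mathcal E^d\varphi)_y,$$
$$\vartheta^{-1}\|A\bar Se_y\|^2=2\operatorname{Re}\big(\bar f_0\,\mathcal E^cf_0\big)_y-\big((\mathcal E^d)^T\varphi\big)_y .$$
Their sum bounds $\Gamma_y(f_0)^2$ up to a constant. Using $\|f_0\|_\infty\lesssim1$ and (11), we find at level $j$
$$\sum_y\Gamma_y(f_0)^4\lesssim\|\mathcal E_j^cf_0\|_2^2+\|\mathcal L_j\varphi\|_2^2+\Lambda_j^{3/2}\mathcal L(\varphi).$$
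Multiply by $1_{\Omega_j}/j$, take expectations and sum over $j>n$. Since $a_j$ is uniform in $\mathcal A_j$, the first term contributes $O(\mathsf g)$ by (16) and (18). The second contributes at most $\mathcal L(\varphi)$, because $\mathcal L_j(\varphi)-\mathcal L_{j-1}(\varphi)\ge|(\mathcal L_j\varphi)_{a_j}|^2$. Finally, $\mathcal L(\varphi)\lesssim\mathcal L(|f_0|)\le\mathsf g$.

So the martingale part of $\mathcal X_n(f_0)$ has variance $O(\mathsf g)$. The norm of $\mathcal X_n$ relative to $\mathcal L^c$, on all of $\mathbb C^L$, thus has expectation $O(\Lambda_n^{3/4}+\mathsf g^{-1/2})$ on $\Omega_n$. We conclude by (10) and Lemma 2(iv). ∎

## VI. From Gaussian scattering to Gaussian eigenvectors

### A. The entries of $K$

In this subsection, $K_{ij}$ denotes the entry with labels $a_i,a_j$.

**Lemma 7.** *Fix $l$. As $N\to\infty$ and then $n\to\infty$, the variables $\sqrt nK^{(n)}_{ij}$, $i\ne j\le l$, converge jointly in moments to standard complex Gaussians. The limits are independent, except that $K_{ij}$ and $K_{ji}$ have the same limit if $\beta=1$.*

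*Proof.* Let $F$ be a monomial of degree $h\ge1$ in these entries and their conjugates. Pass to a subsequence along which all limits $M_F(n)=\lim_N\mathbb EF(K^{(n)})$ exist. Choose $\delta$ small in terms of $h$, and work on $\Omega_n$, where $\Lambda=n^{-1/2+2\delta}+o(1)$.

Expand $F(K')-F(K)$ to second order, with remainder $O(\Lambda^{h+3})$. Given $\mathcal F_n$ and $a_1,\dots,a_l$, the label $y$ is uniform among the other elements of $\mathcal A_n$. Averaging over all of $\mathcal A_n$ instead costs $O(\Lambda^{h+1}/n)$.

By (6), the first-order terms involve an off-diagonal entry of $K\operatorname{diag}(K)K$, divided by $n$. This matrix has norm $O(\Lambda)$. As the labels are exchangeable given $\mathcal F_n$, the entry is $O(\Lambda/\sqrt n)$ in $L^2$.

The second-order terms involve, again divided by $n$, the sums
$$\sum_yK_{iy}K_{yj}\bar K_{i'y}\bar K_{yj'}\qquad\text{and}\qquad Z\sum_yK_{iy}K_{yj}K_{i'y}K_{yj'} .$$
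If $\{i,j\}\ne\{i',j'\}$, some label occurs only once. As a function of that label, the sum is a bounded matrix applied to a vector of norm $O(\Lambda^2)$. It is therefore $O(\Lambda^2/\sqrt n)$ in $L^2$.

Otherwise the sum is the $(i,j)$ entry of $P^2$, $C^2$, $ZQ_1^2$ or $ZQ_2^2$. The matrices $P,C,Q_1,Q_2$ have Hilbert–Schmidt norm $O(\Lambda\sqrt n)$. By Lemma 6 and exchangeability, the four entries are $1/n$, $1_{\beta=1}/n$, $0$ and $0$, with $L^1$ error $O(\Lambda n^{-5/6})$.

Altogether,
$$M_F(n-1)-M_F(n)=n^{-2}M_{\mathcal DF}(n)+O(n^{-h/2-5/4}),\qquad\mathcal D=\sum_{i\ne j}\partial_{ij}\big(\bar\partial_{ij}+1_{\beta=1}\bar\partial_{ji}\big).$$
Since $M_F(n)\to0$, summation and induction on $h$ give
$$\lim_n n^{h/2}M_F(n)=\frac2h\lim_n n^{h/2-1}M_{\mathcal DF}(n).$$
This is the moment recursion of the stated Gaussian family. ∎

From now on $\delta=1/100$.

### B. The resolvent of $H$

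Let $x,x_1,x_2,\dots$ be uniform labels, independent of each other and of everything else. Since $\sum_av_av_a^*=M$, we have $\mathbb E_x\,v_xv_x^*=1/N$. Put $s_N(\zeta)=N^{-1}\operatorname{Tr}G_0(\zeta)$.

We use the following remark twice. For fixed $k,l$, the labels $x_1,\dots,x_l$ may be replaced by $a_{k+1},\dots,a_{k+l}$. This changes their joint law with $\mathcal A_k$ and $(d_a)$ by $o(1)$ in total variation.

**Lemma 8.** *(i) For real $\zeta$ and fixed $k\ge n_0$, outside probability $O(k^{-\infty})+o(1)$,*
$$\frac{\|G_k\|_{HS}}N+\Big|\frac{\operatorname{Tr}G_k}N-m\Big|+\Big|v_x^*G_kv_x-\frac1{d_x-\omega}\Big|\lesssim\Lambda_k .$$

*(ii) $\limsup_N\mathbb P(|s_N(i)|>k)=O(k^{-\infty})$.*

*(iii) As $N\to\infty$ and then $\eta\to\infty$, the following tend to zero in probability:*
$$s_N(i\eta)-m,\qquad v_x^*G_0(i\eta)v_x-\frac1{d_x-\omega},\qquad v_{x_1}^*G_0(i\eta)v_{x_2}.$$

*(iv) If $\beta=1$ and $\zeta\in\mathbb C_+$, then $v_{x_1}^*G_0v_{x_2}-v_{x_2}^*G_0v_{x_1}\to0$ in probability.*

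*Proof.* (i) Fix labels $a,b$. By (5), the increment of $v_a^*G_jv_b$ is a constant times $\hat tz_y\tilde z_y$, for the row $z=v_a^*G_jV_j$ and the column $\tilde z=V_j^*G_jv_b$. Its conditional mean is $O(\Lambda_j\|z\|_2\|\tilde z\|_2/j)$. Its conditional moment of order $h=2$ or $4$ is $O(\|z\|_4^h\|\tilde z\|_4^h/j)$. Lemma 5 with $l=8$ and $n=L$, together with the Burkholder–Rosenthal inequality, gives
$$\mathbb E\big[|v_a^*G_kv_b|^41_{\Omega_k}\big]\lesssim1 .\tag{19}$$
By the remark above and (8), both $v_{x_1}^*G_kv_{x_2}$ and $v_x^*G_kv_x-1/(d_x-\omega)$ are $O(\Lambda_k)$, outside probability $O(k^{-\infty})+o(1)$. Now use
$$N^{-2}\|G_k\|_{HS}^2=\mathbb E_{x_1,x_2}|v_{x_1}^*G_kv_{x_2}|^2,\qquad N^{-1}\operatorname{Tr}G_k=\mathbb E_x\,v_x^*G_kv_x .$$
The exceptional labels are controlled by (19) and the inequalities of Cauchy–Schwarz and Markov. The average of $1/(d_x-\omega)$ tends to $m$ by (2).

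(ii) For $\zeta\in\mathbb C_+$, the difference $G_0-G_k$ has rank at most $k$, and each term has norm at most $N/\operatorname{Im}\zeta$. In trace norm, therefore,
$$N^{-1}\|G_0(\zeta)-G_k(\zeta)\|_1\le2k/\operatorname{Im}\zeta .\tag{20}$$
On the event in (i) for $\zeta=0$ and large $k$, a Neumann series gives $N^{-1}\operatorname{Tr}G_k(i)=O(1)$. So $|s_N(i)|\le2k+O(1)$ on that event.

(iii) The functions $N^{-1}\operatorname{Tr}G_k(\zeta)$ and $v_x^*G_k(\zeta)v_x$ map $\mathbb C_+$ into itself. Composed with a Cayley map, they become bounded and equal the Poisson integrals of their boundary values. By (i) and Fatou's lemma, their values at $i\eta$ approach $m$ and $1/(d_x-\omega)$ in probability, as $N\to\infty$ and then $k\to\infty$. This convergence is uniform in $\eta$. The first two claims now follow from (20).

The third follows from $\mathbb E_{x_1,x_2}|v_{x_1}^*G_0(i\eta)v_{x_2}|^2=\operatorname{Im}s_N(i\eta)/\eta$. A Nevanlinna function is controlled on compact sets by its value at one point. So all these quantities are tight at every $\zeta\in\mathbb C_+$.

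(iv) Let $B=V_k^*G_kV_k$, which is bounded and analytic on $\mathbb C_+$. By Lemma 6, at each real point and for each $\epsilon>0$,
$$\limsup_N\mathbb P(\|B-B^T\|>\epsilon)=O(k^{-\infty}),$$
uniformly in $\epsilon$. So, outside probability $O(k^{-\infty})+o(1)$, the real points with $\|B-B^T\|\le\epsilon$ have harmonic measure at least $1/2$ seen from $\zeta$. The two-constants theorem then gives $\|B-B^T\|\lesssim\sqrt\epsilon$ at $\zeta$.

With $g=V_k^*G_0V_k$ and $\Delta=\operatorname{diag}(d_a-\sigma)$, the resolvent identity gives
$$g-g^T=(1-g\Delta)(B-B^T)(1-\Delta g^T).$$
The outer factors are tight for fixed $k$. Let $N\to\infty$, then $\epsilon\to0$, then $k\to\infty$, and look at the entry $(a_1,a_2)$. ∎

### C. The eigenvectors

Order the rescaled eigenvalues $\mu_i=N(\lambda_i-E)$ by increasing modulus, with orthonormal eigenvectors $u_i$. Thus $s_N(\zeta)=\sum_i(\mu_i-\zeta)^{-1}$.

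By Lemma 8, $s_N$ is tight for locally uniform convergence. Every limit $s$ has all moments and satisfies $s(i\eta)\to m$ in probability. Hence $s$ has no linear term and has infinitely many poles, and each $\mu_i$ is tight.

Let $\varepsilon$ be an independent uniform sign if $\beta=1$, and a uniform phase if $\beta=2$. Put $\psi_i=\varepsilon\sqrt N\,v_x^*u_i$. Let $\nu_N$ be the law of $(d_x,\psi)$ given $(d_a)$.

**Lemma 9.** *Every subsequential limit in law $\nu$ of $\nu_N$ is almost surely the law of $(d,\sqrt{w(d)}\,\xi)$. Here $d\sim p$, and $\xi$ is an independent centered Gaussian sequence with $\mathbb E\xi_i\bar\xi_j=\delta_{ij}$.*

Gaussian means that the real and imaginary parts are jointly Gaussian. We shall not need to know $\mathbb E\xi_i\xi_j$.

*Proof.* Take $\zeta=0$.

*Step 1: overlaps of rows.* Put
$$Y=\varepsilon\,|\phi(d_x)|\,v_x^*G_nV_n/(mq),$$
replaced by zero if its norm exceeds $2$. Regard $Y$ as a vector in $\mathbb R^{2n}$, and take copies $Y_1,\dots,Y_l$ that are independent given $\mathcal F_n$.

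Replace their labels by $X=\mathcal A_{n+l}\setminus\mathcal A_n$ and write $K=K^{(n+l)}$. By (8), on $\Omega_{n+l}$ the $Y_i$ are the rows of $(1+K_{XX}t_X)^{-1}K_{X\mathcal A_n}$, multiplied by the phases $e^{i\theta_i}=\varepsilon_i|\phi_i|/\phi_i$. By (4),
$$K_{X\mathcal A_n}K_{X\mathcal A_n}^*=1-\bar\varkappa K_{XX}-\varkappa K_{XX}^*+O(\Lambda^2).$$
The definitions give $\bar\varkappa+t=c_0\bar\phi/\phi$, with $c_0=-1/(2i\gamma q\bar m)$. Hence $\|Y_i\|=1+O(\Lambda)$, and for $i\ne j$
$$Y_i\cdot Y_j=-\operatorname{Re}\Big[c_0e^{i(\theta_i+\theta_j)}\big(\varepsilon_j^{-2}K_{ij}+\varepsilon_i^{-2}K_{ji}\big)\Big]+O(\Lambda^2).$$
The matrix $K$ is independent of the $d_{x_i}$ and $\varepsilon_i$. By Lemma 7, the variables $\sqrt n\,Y_i\cdot Y_j$, $i<j$, converge in moments to independent centered Gaussians with a common deterministic variance $\varsigma^2$. The limits are independent of the $d_{x_i}$.

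*Step 2: moment tensors.* Given $\mathcal F_n$, let $Y^\circ$ be a centered Gaussian vector with the covariance of $Y$. For $l$ even and a bounded real function $\chi$ with $p$-mean $\bar\chi$, put
$$T=\mathbb E\big[\chi(d_x)Y^{\otimes l}-\bar\chi\,(Y^\circ)^{\otimes l}\mid\mathcal F_n\big].$$
Then
$$\mathbb E\|T\|^2=\mathbb E\big[\chi(d_{x_1})\chi(d_{x_2})(Y_1\cdot Y_2)^l\big]-2\bar\chi\,\mathbb E\big[\chi(d_x)(Y\cdot Y^\circ)^l\big]+\bar\chi^2\,\mathbb E(Y_1^\circ\cdot Y_2^\circ)^l .$$
Wick's formula expresses the last two expectations through overlaps of distinct copies of $Y$. The middle one is $(l-1)!!\,\mathbb E[\chi(d_{x_1})\prod_{j=2}^{l/2+1}(Y_1\cdot Y_j)^2]$. The last is a sum, over pairs of pairings, of products of overlaps around cycles. By Step 1, only equal pairings contribute at leading order.

Thus the three terms are $1$, $-2$ and $1$ times $\bar\chi^2(l-1)!!\,\varsigma^ln^{-l/2}$, up to smaller order. They cancel, and
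$$\lim_{n\to\infty}\limsup_{N\to\infty}n^{l/2}\,\mathbb E\|T\|^2=0 .\tag{21}$$

*Step 3: the remaining randomness.* Fix $k\ge n_0$ and $\theta\in\mathbb C^k$. Since (7) is linear, there is a random $c\in\mathbb R^{2n}$ with $\operatorname{Re}(z^{(k)}\theta)1_{\Omega_k}=z^{(n)}\cdot c$ for every initial row. By Lemma 5,
$$\mathbb E[|z\cdot c|^l\mid\mathcal F_n]\lesssim\|z\|^l,\qquad\text{and hence}\qquad\mathbb E[\|c\|^l\mid\mathcal F_n]\lesssim n^{l/2}.$$
Let $c'$ be a conditionally independent copy of $c$, and let $\iota$ be the sign of $\langle T,c^{\otimes l}\rangle$. Given $\mathcal F_n$,
$$\mathbb E|\langle T,c^{\otimes l}\rangle|=\langle T,\mathbb E\,\iota\,c^{\otimes l}\rangle\le\|T\|\big(\mathbb E|c\cdot c'|^l\big)^{1/2}\lesssim n^{l/4}\|T\| .$$
By (21), this tends to zero. So the even moments of $Y\cdot c$ over $(x,\varepsilon)$, weighted by $\chi(d_x)$, approach $\bar\chi$ times those of a Gaussian with tight variance. The odd moments vanish.

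For $u\in\mathbb C^N$, consider the law over $(x,\varepsilon)$ of
$$\big(d_x,\ \operatorname{Re}(\varepsilon|\phi(d_x)|\sqrt N\,v_x^*u)\big).$$
Let $\operatorname{dist}(u)$ be its Prokhorov distance to the set of products of $p$ with a centered Gaussian. The truncation of $Y$ affects a vanishing fraction of labels, and $n$ is arbitrary. The method of moments therefore shows that
$$\operatorname{dist}\big(G_kV_k\theta/\sqrt N\big)\,1_{\Omega_k}\to0\quad\text{in probability}.\tag{22}$$
By Lemma 5 with $n=L$, the variable $\mathbb E_x\|v_x^*G_kV_k\|^8$ is tight on $\Omega_k$. Together with the tightness of $\phi(d_x)$, this makes (22) uniform over bounded sets of $\theta$.

*Step 4: eigenvectors.* Let $u$ be a unit vector in the span of $u_1,\dots,u_I$. Then
$$u=G_k(H-E)u+G_kV_k\theta/\sqrt N,\qquad\theta_a=(\sigma-d_a)\sqrt N\,v_a^*u .$$
For fixed $k$, the vector $\theta$ is tight uniformly in $u$, because $\mathbb E_xN|v_x^*u_i|^2=1$. The first term has norm at most $|\mu_I|\,\|G_k\|_{HS}/N$, which is small for large $k$ by Lemma 8(i).

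Hence $\sup_u\operatorname{dist}(u)\to0$ in probability. By the Cramér–Wold theorem, $\psi/\sqrt{w(d)}$ is centered Gaussian and independent of $d$ under $\nu$.

The same decomposition approximates $\psi_i$ in $L^2(x)$ by variables with tight eighth moments. So the identity $\mathbb E_x\psi_i\bar\psi_j=\delta_{ij}$ passes to the limit. Since $\int w\,dp=1$, we get $\mathbb E\xi_i\bar\xi_j=\delta_{ij}$. ∎

## VII. The loop equations

We use the following result of Bourgade and Huang [15, Theorem 1.5].

*Let $\beta>0$ be rational. Let $s$ be a random Nevanlinna function with all moments finite, whose representing measure is a locally finite counting measure. Extend it by $s(\bar\zeta)=\overline{s(\zeta)}$. Suppose that for all $h\ge0$ and all nonreal $\zeta,\zeta_1,\dots,\zeta_h$,*
$$\mathbb E\Big[\Big(s(\zeta)^2+1+\frac{2-\beta}\beta\partial_\zeta s(\zeta)\Big)\prod_js(\zeta_j)+\frac2\beta\sum_j\partial_{\zeta_j}\frac{s(\zeta)-s(\zeta_j)}{\zeta-\zeta_j}\prod_{i\ne j}s(\zeta_i)\Big]=0.\tag{23}$$
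*Then the poles of $s$ form the process $\mathrm{Sine}_\beta$.*

### A. Two sampled labels

Take two independent copies of $(x,\varepsilon)$, and write $d_1,d_2$ and $\psi_1,\psi_2$ for the corresponding variables. Define the $2\times2$ matrix
$$g_N(\zeta)_{ab}=\varepsilon_a\bar\varepsilon_b\,v_{x_a}^*G_0(\zeta)v_{x_b}=\sum_i\frac{\psi_{ai}\bar\psi_{bi}}{\mu_i-\zeta}.$$
Pass to a subsequence along which all these objects converge in law, jointly with $s_N$, $(\mu_i)$ and $\nu_N$. Given the spectral data and $\nu$, the two samples are independent with law $\nu$. Writing $w_a=w(d_a)$, we claim that
$$g_{ab}(\zeta)=\delta_{ab}\Big[\frac1{d_a-\omega}+w_a\big(s(\zeta)-m\big)\Big]+\sqrt{w_aw_b}\sum_i\frac{\xi_{ai}\bar\xi_{bi}-\delta_{ab}}{\mu_i-\zeta}.\tag{24}$$

Bessel's inequality gives $\sum_j|\mathbb E\xi_i\xi_j|^2\le1$. By Wick's formula, the series in (24) converges in conditional $L^2$, with variance at most $2\operatorname{Im}s(\zeta)/\operatorname{Im}\zeta$.

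In $g_N(\zeta)-g_N(i\eta)$, the terms with $|\mu_i|>R$ have conditional $L^1$ norm $O_{\zeta,\eta}(\operatorname{Im}s_N(iR)/R)$. So this difference passes to the limit term by term. Letting $\eta\to\infty$ and using Lemma 8(iii) proves (24).

Formula (24) shows that $g$ has all moments. The matrix $\operatorname{Im}g(\zeta)$ has the same kernel at all $\zeta\in\mathbb C_+$, and has a positive definite limit at $i\infty$. Hence it is positive definite, and $g$ is invertible.

### B. A hidden rotation invariance

Let $D=\operatorname{diag}(d_1,d_2)$, and put
$$\Sigma=g^{-1}-D,\qquad s^\circ=s-\partial_\zeta\log\det g .$$
At finite $N$, the resolvent identity and the determinant formula for a rank-two perturbation show that these quantities do not depend on $d_1,d_2$. So in the limit, $(\Sigma,s^\circ)$ is independent of $D$.

By Lemma 9, $(s,\xi_1,\xi_2)$ is also independent of $D$. Insert deterministic values $d_1,d_2$ in (24). The resulting law of $(\Sigma,s^\circ)$ is then the same for $p\otimes p$-almost every pair. By continuity, it is the same for every pair of points of the support.

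Take first $d_1=d_2$. As $\xi_1,\xi_2$ are independent copies of a centered Gaussian sequence, (24) is invariant in law under conjugation by a real rotation $O$. Therefore $(O\Sigma O^T,s^\circ)$ has the law of $(\Sigma,s^\circ)$.

Now take two points of the support with $\Delta=d_2-d_1\ne0$. Put
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad g_\theta=(e^{\theta J}\Sigma e^{-\theta J}+D)^{-1},\qquad s_\theta=s^\circ+\partial_\zeta\log\det g_\theta .$$
The law of $(g_\theta,s_\theta)$ does not depend on $\theta$. Differentiating in $\theta$ gives $\dot g=[J,g]+g[J,D]g$. With $f=g_{12}+g_{21}$, this yields
$$\dot s=\Delta\,\partial_\zeta f,\qquad\dot f=2(g_{22}-g_{11})+\Delta\big(2g_{11}g_{22}+g_{12}^2+g_{21}^2\big).$$
Let $\tilde s=s-\operatorname{Re}m$. All moments are finite and constant in $\theta$, so we may differentiate under the expectation:
$$\mathbb E\Big[\dot f(\zeta)\prod_j\tilde s(\zeta_j)+\Delta\sum_jf(\zeta)\,\partial_{\zeta_j}f(\zeta_j)\prod_{i\ne j}\tilde s(\zeta_i)\Big]=0.\tag{25}$$

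### C. Proof of Theorem 1

Let $\mathbb E_\xi$ denote the conditional average over $\xi_1,\xi_2$. The entries $g_{11},g_{22}$ are conditionally independent, and by (24)
$$\mathbb E_\xi g_{aa}=\frac{d_a-\operatorname{Re}\omega+\tilde s\,\operatorname{Im}\omega/\operatorname{Im}m}{|d_a-\omega|^2}.$$
Putting the terms over a common denominator gives
$$\mathbb E_\xi\big[g_{22}-g_{11}+\Delta g_{11}g_{22}\big]=\Delta w_1w_2\big(\tilde s^2+(\operatorname{Im}m)^2\big).$$
Moreover,
$$\mathbb E_\xi\,g_{12}(\zeta)g_{21}(\zeta')=w_1w_2\,\frac{s(\zeta)-s(\zeta')}{\zeta-\zeta'}.$$
If $\beta=1$, then $g_{12}=g_{21}$ by Lemma 8(iv). If $\beta=2$, the uniform phases give $\mathbb E_\xi\,g_{12}(\zeta)g_{12}(\zeta')=0$, and likewise for $g_{21}$. In both cases,
$$\mathbb E_\xi\big[g_{12}^2+g_{21}^2\big]=2w_1w_2\frac{2-\beta}\beta\partial_\zeta s,\qquad\mathbb E_\xi\,f(\zeta)f(\zeta')=\frac{4w_1w_2}\beta\,\frac{s(\zeta)-s(\zeta')}{\zeta-\zeta'} .$$

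Insert these formulas in (25) and divide by $2\Delta w_1w_2$. The result is (23) for the function $\tilde s(\zeta/\operatorname{Im}m)/\operatorname{Im}m$, whose poles are the points $\pi\rho(E)\mu_i$. Locally uniform convergence of $s_N$ implies vague convergence of its counting measure. So every subsequential limit is $\mathrm{Sine}_\beta$, which proves (a).

For (b), by Lemma 9 it remains to find the law of $|\xi_i|^2$. If $\beta=2$, then $\xi_i$ is invariant under phases, so it is a standard complex Gaussian. If $\beta=1$, the points $\mu_i$ are distinct by (a). Taking residues in $g_{12}=g_{21}$ shows that $\xi_{1i}\bar\xi_{2i}$ is real. Hence $\xi_i$ is a standard real Gaussian times a conditionally fixed phase. ∎

## VIII. Conclusions

Level repulsion in sums of rotated matrices with independent eigenvalues does not require random rotations. When the diagonal entries are restored one at a time, the squared scattering amplitudes follow Gaussian elimination on a classical network, with an error governed by its resistance. Under (3), only the constant mode and at most one time-reversal mode survive down to the scale of the level spacing. The latter decides between GOE and GUE statistics.

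Several questions are not settled here. We do not identify the limit when $\mathsf g$ tends to a finite positive value. The exponent $104$ is not optimized, and we do not know whether $\mathsf r\to0$ suffices. Two-point laws are excluded because they give $|Z|=1$. Spectral edges and summands with different laws are also left aside.

## Appendix: The entries of $K$

By (6), the drift of $K_{ab}$ in one step is close to $n^{-1}Z\sum_yK_{ay}K_{yy}K_{yb}$. The direct bound $O(\Lambda/n)$ is too weak to recover (G1), so we remove this drift by a corrector. We work on $\Omega_n$ and write $\Theta=\Theta_n$. Note that $\Lambda^{3/2}\lesssim\Theta$.

### 1. The corrector

For matrices indexed by $\mathcal A_n$, define
$$(\mathcal TF)_{ab}=\sum_xK_{ax}F_{xx}K_{xb},\qquad\mathcal J=(1-Z\mathcal T)^{-1},\qquad\tilde K=\mathcal JK .$$
In the maximum-entry norm, $\|\mathcal T\|\le1+O(\Lambda)$. Since $|Z|<1$, the operator $\mathcal J$ is bounded, and the largest entries of $K$ and $\tilde K$ are comparable. This remains true at level $n-1$.

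Extend $K'$ to all $a,b\in\mathcal A_n$ by (5), and define $\mathcal T'$ with the sum over $x\ne y$. Then $\tilde K'=\mathcal J'K'$ restricts to the corrected matrix at level $n-1$. To apply Lemma 3 with $b_n=\Theta_n$, it suffices to prove, for all $a,b$,
$$\sum_y\sup_d|\tilde K'_{ab}-\tilde K_{ab}|^2\lesssim\Theta^2,\qquad\Big|\sum_y\mathbb E_d(\tilde K'_{ab}-\tilde K_{ab})\Big|\lesssim\Theta .\tag{A1}$$

Put $W^y_{ab}=K_{ay}K_{yb}$. Direct expansion gives, with $Y=\mathcal TF$,
$$((\mathcal T'-\mathcal T)F)_{ab}=-\hat t(K_{ay}Y_{yb}+Y_{ay}K_{yb})+\big[\hat t^2Y_{yy}-(1-\hat tK_{yy})^2F_{yy}\big]W^y_{ab}.\tag{A2}$$

### 2. Expansion of the increment

For a family of matrices $F^y(d)$, let $\bar F^y_{ab}=\sup_d|F^y_{ab}|$, and define the norm
$$\|F\|_\star=\max\Big\{\Lambda^{-1}\max_{y,a,b}\bar F^y_{ab},\ \max_{a,b}\sum_y\bar F^y_{ab},\ \max_y\sum_a\bar F^y_{aa}\Big\}.$$
By Cauchy–Schwarz, $\|W\|_\star\lesssim1$ and $\|\mathcal T\|_\star\le1+O(\Lambda)$.

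We also have $\|\mathcal T'-\mathcal T\|_\star\lesssim\Lambda$. Indeed, let $\|F\|_\star\le1$. The last term of (A2) is then $O(\Lambda)$ times $W$. The first term is $O(\Lambda^2)$ entrywise, and
$$|K_{ay}Y_{yb}|\le\Lambda\sum_x|K_{ay}|\,\bar F^y_{xx}\,|K_{xb}|.$$
The matrix $(\bar F^y_{xx})_{y,x}$ has row and column sums at most one, hence operator norm at most one. So the sum over $y$ is $O(\Lambda)$. The sum over $a=b$ is $O(\Lambda)$ by Cauchy–Schwarz in $a$. The term $Y_{ay}K_{yb}$ is treated in the same way.

Now
$$\tilde K'-\tilde K=\mathcal J'F,\qquad F=K'-K+Z(\mathcal T'-\mathcal T)\tilde K .$$
The matrix $X=\mathcal T\tilde K$ has operator norm $O(\Lambda)$. By (A2), $F=cW-Z\hat tB$, where
$$B^y_{ab}=K_{ay}X_{yb}+X_{ay}K_{yb},\qquad c=-\hat t+Z\hat t^2X_{yy}-Z(1-\hat tK_{yy})^2\tilde K_{yy}.$$
We have $\|B\|_\star\lesssim\Lambda$ and $c=-t+O(\Lambda)$. The defining relation $\tilde K_{yy}=K_{yy}+ZX_{yy}$ and (6) give the cancellation $\mathbb E_dc=O(\Lambda^2)$. Hence $\|\mathbb E_dF\|_\star\lesssim\Lambda^2$.

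Expanding $\mathcal J'$ around $\mathcal J$, with errors in $\|\cdot\|_\star$, we obtain
$$\tilde K'-\tilde K=\mathcal JF-Zt\,\mathcal J(\mathcal T'-\mathcal T)\mathcal JW+O(\Lambda^2)=-t\,\mathcal JW+O(\Lambda).\tag{A3}$$

### 3. Variance and drift

Let $\Phi=(1-ZQ_1)^{-1}$, which is symmetric and bounded on $\ell^2$. Summing the Neumann series gives
$$(\mathcal JW^y)_{ab}=\sum_xK_{ax}K_{xb}\Phi_{xy}.$$
By (G2), $\sum_y|(\mathcal JW^y)_{ab}|^2\lesssim\Theta^2$. A family of norm $O(\Lambda)$ has sum of squares over $y$ of order at most $\Lambda^3$. The last expression in (A3) thus proves the first bound in (A1).

For the second bound use the middle expression. The term $\mathcal JF$ and the error contribute $O(\Lambda^2)$. The entries of $\mathcal JW^y$ are $O(\Lambda^2)$, and its diagonal is the $y$-th column of the symmetric matrix $\Psi=Q_1\Phi$. By (A2) and $\mathbb E_d\,t\hat t=Z+O(\Lambda)$, we have entrywise
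$$-\sum_y\mathbb E_d\big[t\,(\mathcal T'-\mathcal T)\mathcal JW^y\big]=2Z\,K(K\circ\Psi)K+O(\Lambda^2).$$
The rows of $\Psi$ have Euclidean norm $O(\Theta)$, by (G2). Schur's inequality for entrywise products then gives
$$\|K\circ\Psi\|\le\|K\|\max_x\|\Psi_{x\cdot}\|_2\lesssim\Theta .$$
Since $\mathcal J$ is bounded in the maximum-entry norm, (A1) follows. ∎
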